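# Sharp Hop and Type Thresholds for Steerable GNNs on Graphs without Straight Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric graph neural network (GNN) can be strengthened by aggregating over $k$ hops or by storing steerable node features up to type $L$. We determine which pairs $(k,L)$ recover the spatial embedding of every connected 3D graph with distinct node positions and no straight node. A node is straight if it has at least two neighbors and is collinear with all of them. Layers may be arbitrary equivariant functions of the $k$-hop neighborhood and its edges, depth and width are unrestricted, and the readout uses invariants of individual nodes.

For finite graphs, completeness holds exactly when $k\ge3$ and $L\ge2$, both for $\mathrm{SO}(3)$ and for $\mathrm O(3)$ with features of both parities. If $\mathrm O(3)$ features have only the parity of spherical harmonics, it holds exactly when $k\ge3$ and $L\ge5$. For the class of graphs periodic in one or more directions, the type thresholds become $3$ and $6$. No genericity or uniform degree bound is assumed. The lower bounds are explicit: nested octahedra, nested icosahedra and decorated hexagonal lattices defeat all smaller types for every $k$, although every neighborhood spans $\mathbb R^3$.

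## 1 Introduction

Models of molecules and materials usually pass messages on a sparse graph whose nodes lie in $\mathbb R^3$. To determine the global shape, such a model must keep track of how its local pieces are oriented relative to one another. It can enlarge the pieces so that they overlap more, as ComENet does [13]. It can also store orientations in steerable features. Wang et al. [1] place both options in one framework, with $k$-hop aggregation and features up to type $L$. We ask how large $k$ and $L$ must be.

### 1.1 Remarks on earlier studies

Wang et al. [1, Theorem 1] show that $L=0$ is insufficient for every $k$. Their examples, adapted from Joshi et al. [2], contain long collinear chains, on which dihedral angles are undefined. **This leaves open whether the failure persists without collinearity, and for which types.**

The same paper proves that types are interchangeable on fully connected graphs, and leaves sparse graphs with faithful representations open. Vectors suffice on generic connected graphs [3]. At the other extreme, an $n$-fold symmetry forces all features of type below $n$ to forget an angle [2; 4; 5]. This suggests that, without genericity, the necessary type grows with the size of the neighborhoods. **Can a fixed type and a fixed number of hops handle all symmetries at once?**

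### 1.2 Our contributions

For connected graphs with distinct positions, and the networks defined in Section 2, we prove the following.

- **The failure at every $k$ extends to positive types and full-rank neighborhoods.** On finite graphs it reaches $L=1$, and $L=4$ with spherical-harmonic parity. On crystals it reaches $L=2$ and $L=5$, respectively (Theorem 3).
- **It extends no further.** Without straight nodes, the next type is complete with three hops, while no type is complete with two (Theorem 1).
- **Each straight node in a run costs exactly one hop.** For finite graphs whose paths contain at most $s$ consecutive straight nodes, the hop threshold is $s+3$ and the type thresholds are unchanged (Theorem 2).

## 2 Background

**Steerable vector spaces.** Let $\mathfrak G$ be $\mathrm{SO}(3)$ or $\mathrm O(3)$. A *motion* is an element of $\mathbb R^3\rtimes\mathfrak G$. It acts on features through its linear part. For a group $S$, let $S^+$ be its orientation-preserving subgroup. We use Schoenflies symbols $\mathsf C_n,\mathsf D_n,\mathsf T,\mathsf O,\mathsf I,\dots$ for finite groups.

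As in [1], $V_l$ is the type-$l$ representation of $\mathrm{SO}(3)$. The representation $V_{l,\mathrm{ind}}$ of $\mathrm O(3)$ consists of the degree-$l$ spherical harmonics, and $V_{l,\mathrm{aug}}=V_{l,\mathrm{ind}}\otimes\det$. A *channel* is a copy of $W_L$ from one of three families:

- **(R)** $\mathfrak G=\mathrm{SO}(3)$ and $W_L=\bigoplus_{l\le L}V_l$.
- **(P)** $\mathfrak G=\mathrm O(3)$ and $W_L=\bigoplus_{l\le L}(V_{l,\mathrm{ind}}\oplus V_{l,\mathrm{aug}})$.
- **(H)** $\mathfrak G=\mathrm O(3)$ and $W_L=\bigoplus_{l\le L}V_{l,\mathrm{ind}}$.

**Geometric graphs.** Graphs are connected and undirected, with at least two nodes and finite degrees. Nodes are distinct points of $\mathbb R^3$ and carry invariant input features of a fixed dimension. A graph is *periodic* if a discrete translation group of rank 1, 2 or 3 preserves it and has finitely many node orbits. A graph has *size at most $m$* if its degrees and its number of nodes (node orbits, if periodic) are at most $m$.

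A node is *bent* if it and its neighbors do not lie on one line. A node of degree at least two that is not bent is *straight*. Thus leaves, such as hydrogen atoms, are never straight. A graph *has runs at most $s$* if no simple path consists of $s+1$ straight nodes.

**$k$-hop geometric GNNs.** The *view* $\mathcal B_r(u)$ is the graph, rooted at $u$, formed by all paths of length at most $r$ starting at $u$. A *$(k,L)$-network* starts from the input features and applies finitely many layers

$$f_u^{(t+1)}=\Psi_t\Big(\mathcal B_k(u),\ \big(w-u,\,f_w^{(t)}\big)_{w\in\mathcal B_k(u)}\Big)\in W_L^{\oplus c_{t+1}}. \tag{1}$$

Each $\Psi_t$ is $\mathfrak G$-equivariant and independent of the numbering of nodes. It need not be continuous. The network is *edge-blind* if its layers ignore the edges inside the view. Edge-blind networks are those of [1, equation (1)].

**Completeness.** Two graphs are *congruent* if a motion maps one node set onto the other and preserves input features. A network *confuses* two graphs if some bijection between their nodes pairs final features in the same $\mathfrak G$-orbit. For finite graphs, this says that the multisets of node invariants agree, which is the comparison used in the geometric Weisfeiler–Leman test [2] and in [3]. A set of networks is *complete* on a class of graphs if no non-congruent pair in the class is confused by all of them.

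## 3 Main Theory

Define the thresholds as follows.

| Family | $L_{\rm fin}$ | $L_{\rm per}$ |
|---|---|---|
| (R), (P) | 2 | 3 |
| (H) | 5 | 6 |

**Theorem 1.** *The $(k,L)$-networks are complete on finite graphs without straight nodes if and only if $k\ge3$ and $L\ge L_{\rm fin}$. They are complete on periodic graphs without straight nodes if and only if $k\ge3$ and $L\ge L_{\rm per}$.*

**Theorem 2.** *For every $s\ge0$, the $(k,L)$-networks are complete on finite graphs with runs at most $s$ if and only if $k\ge s+3$ and $L\ge L_{\rm fin}$. In family (H), the same equivalence holds for edge-blind networks.*

Both follow from Theorems 3 and 4 below. All proofs are in Appendix A.

### 3.1 Graphs that every network confuses

The examples consist of two distant caps joined by a backbone. We move one cap by a symmetry of the backbone that the backbone's features cannot register.

**Lemma 1.** *Let $\mathcal G$ have constant input features and node set $A\sqcup N\sqcup B$, with $A$ and $B$ more than $2k$ hops apart. Let $h$ be a motion that restricts to an automorphism of $\mathcal G[N]$. Assume that $h$ preserves the set of nodes of $N$ adjacent to $A$ and the set adjacent to $B$, and that $hB$ is disjoint from $A\cup N$. Form $\mathcal G'$ by applying $h$ to $B$ and to all edges meeting $B$.*

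*If the features of a $(k,L)$-network on $\mathcal G$ satisfy*

$$f^{(t)}_{hx}=h f^{(t)}_x\qquad\text{for all }x\in N\text{ and all }t, \tag{2}$$

*then the network confuses $\mathcal G$ and $\mathcal G'$.*

**Theorem 3.** *Fix a family, $k\ge1$ and $L\ge0$. In each case below there are two non-congruent graphs with constant input features that every $(k,L)$-network confuses.*

1. *If $L<L_{\rm fin}$, they can be finite, with every closed 1-hop neighborhood affinely spanning $\mathbb R^3$.*
2. *If $L<L_{\rm per}$, they can be periodic in three directions, with the same spanning property. They can also be radius graphs.*
3. *If $k\le s+2$, they can have runs at most $s$ and be either finite or periodic in one direction.*

For instance, take concentric icosahedra joined by radial edges. Give the innermost and outermost shells chiral decorations with rotation group $\mathsf I$. Every backbone node lies on a five-fold axis. Its spherical-harmonic features of type at most four are therefore mirror symmetric, and cannot convey whether the two decorations have the same handedness.

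**Remark 1.** The pairs in part 1 have isomorphic underlying graphs and are 2-hop distinct in the sense of [1]. Indeed, suppose an isomorphism were induced by a motion on each 2-hop neighborhood. The motions at adjacent nodes would agree on a set spanning $\mathbb R^3$, and so would all coincide. Hence the assertion in [1, Proposition 1] that the $k$-hop invariant test separates all $k$-hop distinct graphs needs an additional hypothesis for $k\ge2$.

### 3.2 Completeness at the thresholds

**Theorem 4.** *Fix $m$ and one of the following cases.*

| Case | Graphs | Family | $k$ | $L$ | Layers |
|---|---|---|---|---|---|
| (i) | finite, runs $\le s$ | any | $\ge s+3$ | 5 | edge-blind |
| (ii) | finite, runs $\le s$ | (R), (P) | $s+3$ | 2 | as in (1) |
| (iii) | periodic, runs $\le s$ | (R), (P) | $s+3$ | 3 | as in (1) |
| (iv) | periodic, $s=0$ | (H) | 3 | 6 | as in (1) |

*There is a $(k,L)$-network of depth $2m(1+\dim W_L)$, whose layers are polynomial on each combinatorial type of view, with the following property. If two graphs in the class have size at most $m$, and some node of each has its final feature in a common orbit, then the graphs are congruent.*

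**What a feature remembers.** For $S\le\mathfrak G$, define the *closure*

$$\overline S=\{g\in\mathfrak G: g\text{ fixes every }S\text{-fixed vector of }W_L\}.$$

Call $S$ *closed* if $\overline S=S$. The same notation applies to a group of motions fixing a node, with that node as origin.

Given node features on two graphs, say that a motion $g$ *matches $u$ to radius $r$* into one of them if $gu$ is a node of that graph and $g$ maps $\mathcal B_r(u)$ onto $\mathcal B_r(gu)$, features included. Let $S_u^r$ be the group of motions that fix $u$ and match it to radius $r$ into its own graph. Write $S_u=S_u^k$. In the edge-blind case we ignore edges and use only $r=0$ and $r=k$.

**Lemma 2.** *For each $m$ there is a polynomial $(k,L)$-network of depth $T=2m(1+\dim W_L)$ with the following property. For any two graphs of size at most $m$, there is a step $t<T$ at which every motion $g$ matching a node $u$ to radius $0$ factors as*

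$$g=h\varphi,\qquad h\text{ matches }u\text{ to radius }k\text{ into the same graph},\qquad\varphi\in\overline{S_u}. \tag{3}$$

*Each layer retains all earlier features. The same statement holds in the edge-blind setting.*

From now on, features are those of this step. Call $u$ *anchored* if $S_u$ is closed. By (3), matching the feature of an anchored node forces a match of its entire view.

Unanchored nodes have substantial local symmetry. The main point is that local symmetries at different nodes, although initially defined only on their own views, generate a finite or discrete group. This restricts them enough to give the following.

**Proposition 1.** *Let $u$ be a bent node of a graph as in Theorem 4.*

- *In case (i), $u$ or one of its neighbors is anchored.*
- *In cases (ii) and (iii), $S_u^1=S_u^{k-1}$.*
- *In case (iv), either $S_u^1=S_u^2$, or $S_w^2=S_w$ for every neighbor $w$ of $u$.*

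These conclusions let a single motion propagate across the graph.

**Some remarks.** The parameter $L$ bounds the types stored at nodes between layers. It does not bound computations inside a layer. This makes the lower bounds apply to any filter degree and body order. It also means that Theorem 4 is not a guarantee for a particular architecture, and we do not estimate its channel count.

The lower bounds do not cover persistent edge states, or a readout that directly compares the steerable features of distant nodes. The periodic hop bound uses graphs periodic in one direction, so we do not claim that three hops are necessary for three-dimensional crystals alone. The type thresholds are sharp on that subclass as well.

## 4 Additional Related Works

**Completeness.** Completeness and universality are known for several architectures with all-pairs communication [7; 8; 9]. Sverdlov and Dym [3] treat generic connected sparse graphs. They also recover arbitrary connected point clouds with injective equivariant layers, without a bound on the type.

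Hordan et al. [6] prove completeness of local MACE with order quadratic in the neighborhood size. They assume overlapping neighborhoods and no two congruent ordered quadruples. Their lower bound uses coaxial rings and weakens as depth grows. Their order also limits the filters inside a layer, so it measures a different resource from ours. Our upper bounds allow repeated congruent environments, and our lower bounds hold at every depth.

**Symmetry of features.** The loss of orientation at polygonal and polyhedral symmetries is studied in [2; 4] and underlies all our examples. Up to conjugacy, the closure $\overline S$ is the symmetry infimum of Lin et al. [5], who compute it for subgroups of $\mathrm O(3)$. Those results describe what one feature loses. We determine when the other nodes make up for the loss.

**Local theory of crystals.** Extending an isometry once a chain of local symmetry groups stops decreasing is the idea of Delone, Dolbilin, Shtogrin and Galiulin [10]. Bounds on local rotation orders in Delone sets are due to Shtogrin and Dolbilin; see [11]. We use both ideas, here with hop neighborhoods and arbitrarily many kinds of environment.

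## 5 Concluding Remarks

On graphs without straight nodes, no number of hops compensates for a type below the threshold, and no type compensates for fewer than three hops. In particular, faithful feature spaces need not have the same separating power, even with unlimited width. Once both thresholds are met, higher types add no power to separate spatial embeddings.

For edge-blind networks on finite graphs, we leave $L\in\{2,3,4\}$ undecided in families (R) and (P). The edge-blind periodic thresholds and the smallest sufficient widths also remain open.

## A Missing Proofs

### A.1 The lower bounds

*Proof of Lemma 1.* We prove by induction on $t$ that the isomorphisms

$$\mathrm{id}:\mathcal G[A\cup N]\to\mathcal G'[A\cup N],\qquad h:\mathcal G[N\cup B]\to\mathcal G'[N\cup hB]$$

both transport the features. By (2), these two assertions agree on $N$. They hold at $t=0$.

The two graphs have the same backbone and the same attachment sets. Thus the caps of $\mathcal G'$ are also more than $2k$ hops apart. Moreover, the set of backbone nodes within $k$ hops of a given cap is the same in both graphs and is $h$-invariant.

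If a node $x$ of $\mathcal G'$ is more than $k$ hops from $hB$, its view lies in $A\cup N$ and is identical in both graphs. Otherwise its view misses $A$ and is the image under $h$ of the view of $h^{-1}x$ in $\mathcal G$. Equivariance of the layer completes the induction. The required bijection is the identity on $A\cup N$ and $h$ on $B$. $\square$

*Proof of Theorem 3.* Each example has a backbone $N$, a group $K$ of orientation-preserving symmetries of $N$, a further symmetry $h\notin K$, and two nodes $a,b\in N$. Fix $M\ge2k$.

**Caps.** The stabilizers of $a$ and $b$ in $K$ will be cyclic rotation groups. Choose a point within $1/10$ of $a$ and off its rotation axis. Near it, place a tiny triangle $\Delta_a$ that is not coplanar with $a$. Choose $\Delta_b$ likewise, making all six side lengths distinct.

Set $A=K\Delta_a$ and $B=K\Delta_b$. For $\kappa\in K$, make $\kappa\Delta_a\cup\{\kappa a\}$ and $\kappa\Delta_b\cup\{\kappa b\}$ complete graphs. This defines $\mathcal G$, on which $K$ acts by automorphisms. Define $\mathcal G'$ as in Lemma 1. Take the triangles small enough that their sides are shorter than all other distances in either graph.

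**Non-congruence.** An isometry $g$ between the two node sets must map triangles to triangles and the backbone to itself. It maps $\Delta_a$, vertex by vertex, to some $\kappa\Delta_a$. It maps the nearest backbone node $a$ to $\kappa a$. These four points span $\mathbb R^3$, so $g=\kappa\in K$. The same argument at $b$ gives $g\in hK$, a contradiction.

**Zonal features.** Rotations about an axis act on $V_l$ with frequencies at most $l$. Hence, if $n>L$, every $\mathsf C_n$-fixed vector of $W_L$ is fixed by all rotations about that axis. In family (H) it is a function of height on the sphere, so it is also fixed by reflections in planes containing the axis.

**Parts 1 and 2.** For a regular polyhedron inscribed in the unit sphere, the *nested* backbone consists of its dilates by $1,\dots,M+1$. It has the polyhedral edges and radial edges between consecutive shells. Choose $a$ and $b$ in the first and last shells.

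The *hexagonal* backbone is $\mathbb Z[e^{i\pi/3}]\times\mathbb Z\subset\mathbb C\times\mathbb R$, with unit-distance edges. Choose $a=(0,0)$ and $b=(0,M)$. Let $\Lambda=\mathbb Z[e^{i\pi/3}]\times2M\mathbb Z$. Rotations of this backbone are about the vertical axis.

| Backbone | $K$ | $h$ | $n$ | Families |
|---|---|---|---|---|
| nested octahedra | $\mathsf T$ | a quarter-turn in $\mathsf O$ | 2 | all |
| nested icosahedra | $\mathsf I$ | $-\mathrm{Id}$ | 5 | (H) |
| hexagonal | $\Lambda\rtimes\mathsf C_3$ | rotation by $\pi/3$ | 3 | all |
| hexagonal | $\Lambda\rtimes\mathsf C_6$ | $(\zeta,z)\mapsto(\bar\zeta,z)$ | 6 | (H) |

In every row, $K$ is transitive on each shell or horizontal layer, and $h$ preserves each of them. Every $x\in N$ has stabilizer $K_x\cong\mathsf C_n$, with a radial or vertical axis.

Let $L<n$ and choose $\kappa\in K$ with $\kappa x=hx$. The motion $\kappa^{-1}h$ fixes the axis at $x$ pointwise. It is a rotation in rows 1 and 3 and a reflection in rows 2 and 4. Since $f_x^{(t)}$ is $K_x$-fixed, it is fixed by $\kappa^{-1}h$. Therefore

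$$f^{(t)}_{hx}=f^{(t)}_{\kappa x}=\kappa f^{(t)}_x=hf^{(t)}_x,$$

and Lemma 1 applies. All closed neighborhoods span $\mathbb R^3$ by construction.

In the hexagonal examples we may instead join all pairs at distance at most any fixed $\rho\ge1$, taking $M$ large enough. The attachment sets are still unions of layers, so the proof is unchanged.

**Part 3.** Choose $n>\max(L,1)$. Start with a path on the points $0,1,\dots,M(s+1)$ of the vertical axis, with ends $a$ and $b$. At each interior multiple of $s+1$, place a horizontal regular $2n$-gon of radius one, centered on the axis half a unit higher. Join its vertices in a cycle and to that path node. Let $K=\mathsf C_n$ and let $h$ be rotation by $\pi/n$. After adding the caps, the graph has runs at most $s$.

Features of axis nodes are $K$-fixed, so they satisfy (2). A polygon node is at least $s+3>k$ hops from every other polygon and from both caps. Its view thus lies in its own polygon and the axis, so (2) follows for it by induction on $t$. Lemma 1 applies.

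For the periodic version, use the whole integer axis and omit polygons at multiples of $M(s+1)$. Add the vertical translation by $2M(s+1)$ to $K$. The same argument applies. $\square$

### A.2 Stable features

We use two classical facts about finite-dimensional real representations of a compact Lie group [12, Chapter XII]. Invariant polynomials form a finitely generated algebra and separate orbits. Equivariant polynomial maps between two representations form a finitely generated module over that algebra.

*Proof of Lemma 2.* Only finitely many rooted graphs $\tau$ occur as views. For each, the relative positions and features form a representation $Y$ of $\mathfrak G\times\operatorname{Aut}(\tau)$. In the edge-blind setting, $\tau$ is just a rooted set. Let the layer output, padded with zeros:

- the previous feature of the root and a scalar identifying $\tau$;
- generators of the invariant polynomials on $Y$;
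- generators of the equivariant polynomial maps $Y\to W_L$, where $\operatorname{Aut}(\tau)$ acts trivially on $W_L$.

At a view $y$ with symmetry group $S\le\mathfrak G$, the last outputs span the fixed space $W_L^S$. Indeed, each $v\in W_L^S$ defines a continuous equivariant map on the orbit of $y$ that sends $y$ to $v$. Approximate it uniformly by polynomials and average over the group. The attainable values at $y$ then form a dense linear subspace of $W_L^S$, hence all of it.

Suppose $gu=v$ and $gf_u^{(t+1)}=f_v^{(t+1)}$. The invariant outputs agree, so some $h$ matches the step-$t$ views of $u$ and $v$. Then $h^{-1}g$ fixes $u$ and $f_u^{(t+1)}$, so it belongs to $\overline{S_u}$.

It remains to find $t$ at which the same motions match features at steps $t$ and $t+1$. Consider the number of feature orbits in the two graphs, plus the sum, over their at most $2m$ nodes modulo periods, of the dimension of the span of the channels. This positive integer never decreases and is at most $T$. It is therefore unchanged from $t$ to $t+1$ for some $t<T$.

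At this step, neither the partition into feature orbits nor any feature stabilizer changes. For each pair of nodes, the motions matching their features form either the empty set or a coset of that stabilizer. These sets are nested in $t$, so they do not change either. $\square$

We record three consequences of (3).

**(F1)** We have $S_u\le S_u^{k-1}\le\dots\le S_u^0=\overline{S_u}$. If a motion $g$ matches $u$ to radius $0$, the chains at $u$ and $gu$ are conjugate by $h$.

**(F2)** If $g$ matches $u$ to radius $r$, then $\varphi\in S_u^r$. Thus $S_u^r=S_u^{r'}$ implies that $g$ matches $u$ to radius $r'$.

**(F3)** Suppose $Q\le S_u$ is normalized by $S_u^r$, and $g$ matches $u$ to radius $r$. Then $gQg^{-1}=hQh^{-1}\le S_{gu}$.

When views include edges, a match of $u$ to radius $r$ also matches each node at hop distance $d\le r$ to radius $r-d$.

### A.3 Closed groups

**Lemma 3.** *Let $S\le\mathfrak G$ be finite and $L\ge2$.*

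1. *The closure $\overline S$ fixes every point fixed by $S$. It preserves every line through the origin preserved by $S$.*
2. *The groups $\mathsf C_n$, and $\mathsf C_{nv}$ when $\mathfrak G=\mathrm O(3)$, are closed for $n\le L$.*
3. *In families (R) and (P), $\overline S=S\,(\overline S)^+$, and $(\overline S)^+$ lies in the (R)-closure of $S^+$. The group $S$ is closed if $S^+\in\{\mathsf C_1,\mathsf C_2,\mathsf D_2\}$. For $L\ge3$, it is also closed if $S^+\in\{\mathsf C_3,\mathsf D_3,\mathsf T\}$.*
4. *In family (H) with $L=6$, a non-closed $S$ is of one of two kinds:*
   - *(A) It preserves a line and contains a rotation of order at least 7 or a rotoreflection of order 12.*
   - *(B) It is $\mathsf D_6$, $\mathsf O$ or $\mathsf I$, and has index two in $\overline S$.*

*Proof.* Restrictions to the sphere of polynomials of degree at most $L$ form the space $\bigoplus_{l\le L}V_{l,\mathrm{ind}}$. The common stabilizer of any collection of them is closed. Linear functions and their squares give part 1.

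Write $\zeta=x+iy$, with a complex polynomial standing for its real and imaginary parts. The following table gives common stabilizers in $\mathrm O(3)$.

| Group | Polynomials |
|---|---|
| $\mathsf C_n$ | $z,\ \zeta^n$ |
| $\mathsf C_{nv}$ | $z,\ \operatorname{Re}\zeta^n$ |
| $\mathsf C_{nh}$ | $z^2,\ \zeta^n$ |
| $\mathsf D_{nh}$ | $z^2,\ \operatorname{Re}\zeta^n$ |
| $\mathsf S_{2n}$ | $z^2,\ z\zeta^n$ |
| $\mathsf D_{nd}$ | $z^2,\ z\operatorname{Im}\zeta^n$ |
| $\mathsf D_n$ | $z^2,\ \operatorname{Re}\zeta^n,\ z\operatorname{Im}\zeta^n$ |
| $\mathsf T_d$ | $xyz$ |
| $\mathsf O_h$ | $x^4+y^4+z^4$ |
| $\mathsf T_h$ | $x^4+y^4+z^4,\ (x^2-y^2)(y^2-z^2)(z^2-x^2)$ |
| $\mathsf T$ | those for $\mathsf T_d$ and $\mathsf T_h$ |
| $\mathsf I_h$ | $\sum_e\langle e,(x,y,z)\rangle^6$, summed over the icosahedron's vertices |

The last polynomial is nonconstant on the sphere: its mean is $12/7$ and its value at a vertex is $52/25$. Every finite subgroup of $\mathrm O(3)$ is conjugate to a listed group, $\mathsf O$ or $\mathsf I$ [12, Chapter XIII]. This gives parts 2 and 4. Intersecting $\mathsf C_n$, $\mathsf D_{nh}$ and $\mathsf T_d$ with $\mathrm{SO}(3)$ gives part 3 for (R).

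For (P), an $S^+$-fixed harmonic is a sum of two harmonics on which $S$ acts trivially and by $\det$, respectively. These are $S$-fixed in the two parity copies. So every rotation in $\overline S$ fixes the original harmonic. Finally, if $S=S^+$, then $S$ fixes $V_{0,\mathrm{aug}}$, which forces $\overline S\le\mathrm{SO}(3)$. Otherwise $S$ meets both cosets of $(\overline S)^+$. Either way $\overline S=S\,(\overline S)^+$. $\square$

### A.4 Interactions between local symmetries

In Sections A.4 and A.5, all matches are into one graph $\mathcal G$ as in Theorem 4, assumed to have a bent node. The interior of a shortest path to the nearest bent node consists of straight nodes. So every node is within $s+1\le k-2$ hops of a bent node. Every $k$-hop view is therefore non-collinear, and every $S_u$ is finite. For bent $u$, the group $S_u^1$ is also finite.

Call $u$ *axial* if $S_u^+$ is $\mathsf C_n$ or $\mathsf D_n$ with $n\ge3$. Write $\ell_u$ for its main axis and $Z_u\cong\mathsf C_n$ for the rotations in $S_u$ about it. By Lemma 3(1), $\overline{S_u}$ preserves $\ell_u$ and hence normalizes $Z_u$.

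Let $F_u$ be the affine space of points fixed by $S_u$. By (3) and Lemma 3(1), a motion $g$ matching $u$ to radius $0$ satisfies $gF_u=F_{gu}$. If $u$ is axial, it also satisfies $g\ell_u=\ell_{gu}$.

Call a group of motions *tame* if its translation subgroup is discrete and has finite index. Finite groups are tame. The next lemma is classical.

**Lemma 4.** *Let a tame group $P$ contain rotations of order at least three about two distinct lines.*

1. *If $P$ is finite, it has a unique fixed point, and its rotations have order at most 5. Any subgroup of order at least three consisting of rotations about one line contains all rotations of $P$ about that line.*
2. *If $P$ is infinite, all its linear parts have order $1,2,3,4$ or $6$.*

*Proof.* A finite group fixes the centroid of an orbit. The two axes force $P^+$ to be $\mathsf T$, $\mathsf O$ or $\mathsf I$. A cyclic group of order at most five has no proper subgroup of order at least three. This proves part 1.

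If $P$ is infinite, its translation lattice is nonzero. Suppose it has rank one. Then $P$ acts through a finite group on the plane of lines parallel to the lattice, so it preserves one such line. This line must be the axis of every rotation of order at least three, a contradiction. In rank two or three, the linear parts act by integer matrices on the lattice. Integrality of the trace gives the stated orders. $\square$

**Lemma 5.** *Let $\mathcal G$ be finite, with or without edges in the views. Let $u$ and $w$ be within $k$ hops.*

1. *We have $F_u\cap F_w\ne\emptyset$.*
2. *If both nodes are axial and $\ell_u\ne\ell_w$, then $|Z_u|,|Z_w|\le5$.*

*Proof.* Let $\Phi$ consist of the motions that match both $u$ and $w$ to radius $0$, with images within $k$ hops of each other. It is compact and contains the identity. For $g\in\Phi$, the definition of the local groups gives

$$S_{gu}\,g\subset\Phi,\qquad S_{gw}\,g\subset\Phi. \tag{4}$$

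For part 1, take closest points $p\in F_u$ and $q\in F_w$. Choose a point of maximal norm in the compact set $\Phi p\cup\Phi q$. By symmetry, assume it is $gp$. The average of the points $\sigma gq$ over $\sigma\in S_{gu}$ is the orthogonal projection of $gq$ onto $F_{gu}$, namely $gp$. Hence

$$\frac1{|S_{gu}|}\sum_{\sigma\in S_{gu}}\|\sigma gq\|^2=\|gp\|^2+\|p-q\|^2.$$

By (4), all these points lie in $\Phi q$. Maximality forces $p=q$.

For part 2, the tuple $(u,w,\ell_u,\ell_w)$ has finitely many images under $\Phi$. Its stabilizer is finite, because it acts on each line by a sign and the two lines span at least a plane. Thus $\Phi$ is finite. For $g\in\Phi$ and $\sigma\in Z_u\cup Z_w$, (F3) and (4) give $g\sigma=(g\sigma g^{-1})g\in\Phi$. So $\langle Z_u,Z_w\rangle\subset\Phi$ is finite, and Lemma 4 applies. $\square$

**Lemma 6.** *Let views include edges, let $u$ be bent, and let $r\in\{0,1\}$. For each neighbor $w$, choose $Q_w\le S_w$ normalized by $S_w^r$. Let $P$ be generated by $S_u^{r+1}$ and the $Q_w$. Then every element of $P$ matches $u$ to radius $r+1$. The group $P$ is tame, and is finite if $\mathcal G$ is finite.*

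*Proof.* Let $\Gamma$ be the set of motions matching $u$ to radius $r+1$. It contains the identity and is closed under right multiplication by $S_u^{r+1}$.

Let $g\in\Gamma$ and $\sigma\in Q_w$. Then $g$ matches $w$ to radius $r$, so $g\sigma g^{-1}\in S_{gw}$ by (F3). This motion matches the neighbor $gu$ to radius $k-1\ge r+1$. Therefore $g\sigma\in\Gamma$, and $P\subset\Gamma$.

Since $S_u^{r+1}$ is finite, $\Gamma$ is a finite union of cosets $\Lambda g$. Here $\Lambda$ is the period lattice, or the trivial group for a finite graph. Thus $P\cap\Lambda$ has finite index in $P$, which proves the remaining claims. $\square$

### A.5 Proof of Proposition 1

In cases (ii)–(iv), suppose some $w\in\mathcal B_1(u)$ is anchored. Every $\sigma\in S_u^1$ matches $w$ to radius $0$, hence to radius $k$ by (F2). It therefore matches $u$ to radius $k-1$, as required. So in all four cases we may assume that **no node of $\mathcal B_1(u)$ is anchored**.

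**Case (i).** A finite linear group fixing a nonzero vector is $\mathsf C_n$ or $\mathsf C_{nv}$. By Lemma 3(2), each $x\in\mathcal B_1(u)$ either has $F_x=\{x\}$, or is axial with $|Z_x|\ge6$.

Suppose $u$ is of the second kind. Since $u$ is bent, it has a neighbor $w\notin\ell_u$. Lemma 5(1) excludes $F_w=\{w\}$, and Lemma 5(2) excludes the other possibility.

Suppose instead that $F_u=\{u\}$. By Lemma 5(1), every neighbor $w$ has $u\in F_w$. So $w$ is of the second kind, and its axis passes through $u$. As $u$ is bent, two neighbors have distinct axes. They are within two hops, contradicting Lemma 5(2).

**Case (ii).** By Lemma 3(3), each $x\in\mathcal B_1(u)$ is axial or has $S_x^+\in\{\mathsf T,\mathsf O,\mathsf I\}$. In the latter event $F_x=\{x\}$.

Choose a neighbor $w$, taking $w\notin\ell_u$ if $u$ is axial. Then $w\notin F_u$, so Lemma 5(1) forces $w$ to be axial. By Lemma 6 with $r=0$, the group $P=\langle S_u^1,Z_w\rangle$ is finite. The set $S_u\cup Z_w$ contains rotations of order at least three about two distinct lines. These lines meet only at the fixed point $o$ of $P$. Lemma 5(1) therefore gives

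$$F_u\cap F_w=\{o\}.$$

Let $\sigma\in S_u^1$. We must show that $\sigma\in S_u^{k-1}$. By Lemma 3(3), after multiplying by an element of $S_u$ we may assume that $\sigma$ is a rotation.

If $u\ne o$, then $u$ is axial, and $\sigma$ fixes the two points $u,o$ of $\ell_u$. Lemma 4(1) gives $\sigma\in Z_u\le S_u$.

If $u=o$, apply (3) at $w$ to write $\sigma=h\varphi$ with $\varphi\in\overline{S_w}$. By Lemma 3(3), we can absorb an element of $S_w$ into $h$ and assume that $\varphi$ is a rotation. Since $u\in F_w$, Lemma 3(1) gives $\varphi u=u$. Hence $hu=u$. As $h$ matches $w$ to radius $k$, we obtain $h\in S_u^{k-1}\le P$.

It follows that $\varphi\in P$. It fixes the two points $u,w$ of $\ell_w$, so $\varphi\in Z_w$ by Lemma 4(1). Every element of $Z_w$ fixes $u$ and matches it to radius $k-1$. Thus $\sigma=h\varphi\in S_u^{k-1}$.

**Case (iii).** Each $x\in\mathcal B_1(u)$ is now axial with $|Z_x|\ge4$, or has $S_x^+\in\{\mathsf O,\mathsf I\}$. By Lemma 3(3), it suffices to prove $(S_u^1)^+=S_u^+$. This is immediate if $S_u^+$ is $\mathsf O$ or $\mathsf I$, since these are maximal finite rotation groups.

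Otherwise let $q$ be the number of rotations about $\ell_u$ in $S_u^1$. It is a multiple of $|Z_u|$. The group $(S_u^1)^+$ preserves $\ell_u$. By Lemma 3(1) and 3(3), it reverses this line only if $S_u^+$ does. So we are done if $q=|Z_u|$. Assume therefore that $q\ge8$, and choose a neighbor $w\notin\ell_u$.

If $w$ is axial, then $\langle S_u^1,Z_w\rangle$ is tame by Lemma 6. Its rotation of order $q$ contradicts Lemma 4.

Otherwise, let $w_1,\dots,w_q$ be the images of $w$ under the $q$ rotations. They are neighbors of $u$ forming a regular polygon, and each $S_{w_i}^+$ is $\mathsf O$ or $\mathsf I$. Each $w_i$ is bent, because its neighbors include the $S_{w_i}$-orbit of $u$. By maximality, $S_{w_i}^+=(S_{w_i}^1)^+$, which is normal in $S_{w_i}^1$.

Lemma 6 with $r=1$ shows that the groups $S_{w_i}^+$ generate a tame group. Let $\Lambda_0$ be its translation lattice and $Q$ its finite group of linear parts. By maximality, each $S_{w_i}^+$ has linear part $Q$. Comparing the rotations at $w_i$ and $w_j$ with the same linear part gives

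$$(\mathrm{Id}-R)(w_i-w_j)\in\Lambda_0\qquad(R\in Q). \tag{5}$$

Since $\sum_{R\in Q}R=0$, we get $|Q|(w_i-w_j)\in\Lambda_0$. The differences $w_i-w_j$ thus generate a planar lattice invariant under a rotation of order $q\ge8$. This is impossible, since $2\cos(2\pi/q)$ is not an integer.

**Case (iv).** For $x\in\mathcal B_1(u)$, use Lemma 3(4) to define $Q_x$. In kind (A), let it be generated by the specified element. In kind (B), let $Q_x=S_x$.

In both kinds, $Q_x$ is normal in $\overline{S_x}$. In kind (A), conjugation by a motion fixing $x$ and preserving the axis fixes or inverts the generator. In kind (B), the index is two. By Lemma 6 with $r=0$, the group $P$ generated by all the $Q_x$ is tame, and its elements match $u$ to radius $1$.

The group $P$ contains rotations of order at least three about two distinct lines. If $u$ is not axial, $Q_u$ supplies both. If it is axial, use a neighbor off $\ell_u$.

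Moreover, $P$ is infinite. A node of kind (A) supplies a rotation of order at least six, which Lemma 4(1) excludes in a finite $P$. Two nodes of kind (B) supply groups with no common fixed point. Lemma 4(2) now excludes kind (A) and the group $\mathsf I$.

Thus each $S_x$ is $\mathsf D_6$ or $\mathsf O$. Both are maximal among finite rotation groups with element orders in $\{1,2,3,4,6\}$. So every $S_x$ has the same linear part $Q$ as $P$. Let $\Lambda_0$ be the translation lattice of $P$. As in (5), all vectors $x-u$ belong to

$$D=\{d\in\mathbb R^3:(\mathrm{Id}-R)d\in\Lambda_0\text{ for all }R\in Q\}\supset\Lambda_0.$$

We claim that $|D/\Lambda_0|\le2$.

- Let $Q=\mathsf D_6$. Write $d\in D$ as $d'+d''$, with $d''$ along the main axis and $d'$ perpendicular to it. For the rotation $R$ by $\pi/3$, we have $(\mathrm{Id}-R)d=R^{-1}d'$. So $d'\in\Lambda_0$. A half-turn reversing the axis then gives $2d''\in\Lambda_0$. The lattice vectors on the axis form a cyclic group, so there are at most two classes.
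- Let $Q=\mathsf O$. By the Bravais classification, after scaling, $\Lambda_0$ is $\mathbb Z^3$, the body-centered lattice $\mathbb Z^3\cup(\mathbb Z+\frac12)^3$, or the face-centered lattice of integer vectors with even sum. A quarter-turn gives $(d_1+d_2,\,d_2-d_1,\,0)\in\Lambda_0$, and likewise for the other coordinate pairs. In the first two cases, all $d_i\pm d_j$ with $i\neq j$ are integers, so $d$ lies in the body-centered lattice. In the third, every $2d_j$ is even, so $d\in\mathbb Z^3$. The index is at most two in each case.

Translations in $\Lambda_0$ match every node of $\mathcal B_1(u)$ to radius $0$. By (F1), these nodes therefore have at most two chains $(S_x^r)_r$ up to conjugacy.

Suppose $S_u^1\ne S_u^2$. Since $[S_u^0:S_u]=2$, we have $S_u^0=S_u^1$ and $S_u^2=S_u$. Choose $\sigma\in S_u^1\setminus S_u^2$. Some neighbor $w$ is not matched by $\sigma$ to radius $1$, since otherwise $\sigma$ would match $u$ to radius $2$. By (F2), $S_w^0\ne S_w^1$, and so $S_w^1=S_w^2=S_w$.

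The chains at $u$ and $w$ are thus not conjugate, so they represent both possibilities. Each satisfies $S_x^2=S_x$. Hence every neighbor of $u$ does too. $\square$

### A.6 Proofs of Theorems 4, 1 and 2

*Proof of Theorem 4.* Use the network of Lemma 2. Suppose nodes of $\mathcal G$ and $\mathcal G'$ have final features in the same orbit. Earlier features are retained, so the same holds at the step chosen in that lemma. By (3) and connectivity, every node of either graph can be matched to radius $k$ into the other, initially by different motions. We show that one motion matches all nodes of $\mathcal G$.

If $\mathcal G$ has no bent node, its diameter is at most $s+1\le k-2$. A single match to radius $k$ then matches every node, to radius at least $1$ when views include edges.

Otherwise, every node is within $s+1$ hops of a bent node. Any two bent nodes are joined by a sequence of bent nodes with consecutive hop distances at most $s+1$.

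In case (i), use Proposition 1 to choose an anchored node within one hop of each bent node. Start with a motion $g$ matching one of these anchors. Whenever $g$ matches an anchor to radius $0$, it matches it to radius $k$. Consecutive anchors are within $s+3\le k$ hops, so $g$ matches them all. Their views cover $\mathcal G$.

In cases (ii)–(iv), start with $g$ matching a bent node to radius $k$. Suppose it matches a bent node $b$ to radius $k-1$, and let $u\ne b$ be bent and within $s+1$ hops. Then $g$ matches $u$ to radius $1$. If $S_u^1=S_u^{k-1}$, then (F2) raises this radius to $k-1$. Otherwise we are in case (iv), where $b$ is a neighbor of $u$ and $S_b^2=S_b$. By (F2), $g$ matches $b$ to radius $3$, and hence $u$ to radius $2=k-1$. By induction, $g$ matches all bent nodes to radius $k-1$, and all nodes to radius $1$.

Thus $g$ maps the nodes of $\mathcal G$ injectively to nodes of $\mathcal G'$ and preserves input features. In case (i), exchanging the two finite graphs shows that their node counts agree, so $g$ is onto. In the other cases, its image is closed under taking neighbors, so it is onto by connectivity. $\square$

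*Proof of Theorems 1 and 2.* Theorem 3 gives necessity, including for edge-blind networks. Theorem 4 gives sufficiency at the thresholds, and for every $k\ge s+3$ in the edge-blind case. A network with larger $L$ can set the extra types to zero. A network of the form (1) with larger $k$ can restrict its view. $\square$
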